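# On the gap between local and global solutions in three-way data analysis

Claude

*Autonomous unpublished manuscript*

SUMMARY

A local solution of one-component PARAFAC may explain an arbitrarily small fraction of the variance explained by the global one. Henrion observed that some of these solutions disappear if one maximizes the largest squared entry of an orthogonally transformed core instead. We determine exactly how poor the remaining ones can be for real three-way arrays with all sides at least two. If a local maximum cannot be improved by a step of Henrion's algorithm, however the free columns of the transformation matrices are chosen, then it attains at least 16/25 of the global maximum. This constant is best possible for every size of array. Exact constants are also found for three related types of solution. A randomized version of the algorithm reaches the fraction 16/25 in the limit with probability one; no bound on its running time is claimed. We further derive the best possible bound on the global PARAFAC optimum in terms of a local optimum and the optimum on its orthogonal complement.

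## 1. INTRODUCTION

Three-way algorithms improve their iterates locally, and their users rarely know how much is lost by stopping at a solution which is not global. The question already arises for a single component. For a real array $\mathbf C\neq 0$ of order $(s_1,s_2,s_3)$, put $\mathbf C(\mathbf p,\mathbf q,\mathbf r)=\sum c_{ijk}p_iq_jr_k$. One-component PARAFAC amounts to the problem

$$\max\{\mathbf C(\mathbf p,\mathbf q,\mathbf r)^2 \mid \|\mathbf p\|=\|\mathbf q\|=\|\mathbf r\|=1\}\tag{1}$$

We write $\tau^2$ for its optimal value, so $\tau=\tau(\mathbf C)$ is the spectral norm of the array. The same value is obtained by maximizing the leading-entry criterion $\lambda(\mathbf C)=\max c_{ijk}^2$ over orthogonal transformations of $\mathbf C$, regarded as a Tucker3 core.

Henrion [1] noticed that the two problems have different local solutions. If the only non-zero entries are $c_{111}=1$ and $c_{222}=b>1$, then (1) has a local solution attaining just the fraction $1/b^2$ of the optimum, whereas $\lambda$ finds the larger entry at once. He also gave an algorithm for maximizing $\lambda$ and showed by an example that it can leave a local solution of (1). This suggests the following question: *how poor can the solutions be which survive the passage to the leading-entry criterion?*

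The answer depends on a detail left open in the algorithm. A step determines only one column of a transformation matrix, and the others are free. We show that a local maximum at which no choice of the free columns permits further progress attains at least 64% of the global maximum, and that this figure cannot be raised for any order of array. Table I gives the exact constants for this and three other types of solution. Two of them follow from a sharp inequality for problem (1) itself (Theorem 1).

We have not found these worst cases studied before, but several results are related. Reference [1] gives a sufficient condition for global optimality of (2,2,2) cores, without a bound on the loss when it fails. Problem (1) is NP-hard [2], and the best polynomial-time guarantee known to us is a fraction of order $(\log s)/s$ for arrays of order $(s,s,s)$ [3]. Friedland *et al.* [4] study points which are globally optimal in each mode or each pair of modes. The five-term form used in Section 3 is known from References [1,5]. Its second-order condition was derived for complex (2,2,2) arrays by Tamaryan [6], who also showed that it does not ensure global optimality.

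The closest quantitative tool is the partition inequality of Li [7] and Chen and Li [8]: if an array is cut into subarrays, then $\tau^2$ is at most the sum of their squared spectral norms. Applied to our question, it already gives size-independent fractions, namely 1/4 for the third row of Table I and 1/3 for the last two rows. The exact values require the way in which optimality couples the three modes.

Section 2 defines the types of solution, and Section 3 reduces their analysis to four coefficients. Section 4 deals with one-component PARAFAC and Section 5 with the leading-entry criterion. The proof of the constant 16/25 in Section 5.3 does not depend on Section 4.

## 2. NON-GLOBAL SOLUTIONS OF THE LEADING-ENTRY CRITERION

Throughout, $s_1,s_2,s_3\ge2$, and $\mathbf e$ denotes the first unit vector in any mode. Orthogonal matrices $\mathbf P,\mathbf Q,\mathbf R$ with columns $\mathbf p_i,\mathbf q_j,\mathbf r_k$ transform $\mathbf C$ into the core with entries

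$$\tilde c_{ijk}=\mathbf C(\mathbf p_i,\mathbf q_j,\mathbf r_k)$$

These cores form the orbit of $\mathbf C$. As in Reference [1], put $\lambda^*(\mathbf P,\mathbf Q,\mathbf R)=\lambda(\tilde{\mathbf C})$. The global maximum of $\lambda^*$ is $\tau^2$, and we call

$$\eta(\mathbf C)=\lambda(\mathbf C)/\tau^2$$

the *efficiency* of the core. By permutations and sign changes, a leading entry may be placed at position (1,1,1) and made positive. A transformation is called *free* if all three matrices have first column $\mathbf e$. It preserves $c_{111}$ and hence cannot decrease $\lambda$.

A *fibre* is a vector obtained by fixing two indices of the core. One step of Henrion's algorithm selects a longest fibre in a given mode and uses it, normalized, as a column of the transformation matrix of that mode. The new value of $\lambda$ is the squared length of this fibre (equation (8) of Reference [1]).

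We distinguish three properties of a core with leading entry $c_{111}>0$.

1. It is a *local maximum* if the triple of identity matrices is a local maximizer, not necessarily strict, of $\lambda^*$.
2. It is a *summit* if every continuous path from the identities to a higher value of $\lambda^*$ passes through a lower value.
3. It is *terminal* if no free transformation of it has a fibre longer than $c_{111}$.

Thus a core is terminal if no step makes progress, whatever the free columns are. For order (2,2,2), free transformations only change signs, and the condition simply says that none of the three steps increases $\lambda$.

At a local maximum, $(\mathbf e,\mathbf e,\mathbf e)$ is a local solution of (1), because $\tilde c_{111}^2\le\lambda^*\le c_{111}^2$ near the identities.

Table I. Infimum of the attained fraction of $\tau^2$ over all real arrays of any fixed order $(s_1,s_2,s_3)$. Here $m=(s_1-1)(s_2-1)(s_3-1)$, and $\Phi$ is defined in (7)

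| Type of solution | Exact infimum | Source |
|---|---|---|
| Local solution of (1) | $0$ | [1] |
| Local maximum | $\Phi(1,\sqrt m)^{-2}$, between $\frac1{m+3}$ and $\frac1{m+1}$ | Theorem 3 |
| Summit | $(53-13\sqrt{13})/18=0.3404\ldots$ | Theorem 3 |
| Terminal core | $7168/(13089+193\sqrt{193})=0.4545\ldots$ | Theorem 4 |
| Terminal local maximum | $16/25=0.64$ | Theorem 5 |

## 3. REDUCTION TO CORES OF ORDER (2,2,2)

Scale the array so that $c_{111}=1$. The triple $(\mathbf e,\mathbf e,\mathbf e)$ is stationary in (1) if and only if

$$c_{i11}=c_{1j1}=c_{11k}=0\qquad(i,j,k\ge2)\tag{2}$$

Assume this, and let $(\mathbf p,\mathbf q,\mathbf r)$ be a global solution. After changing signs of these vectors we may write

$$\mathbf p=x_1\mathbf e+y_1\mathbf u,\qquad \mathbf q=x_2\mathbf e+y_2\mathbf v,\qquad \mathbf r=x_3\mathbf e+y_3\mathbf w$$

where $\mathbf u,\mathbf v,\mathbf w$ are unit vectors orthogonal to $\mathbf e$, and $x_i=\cos\alpha_i$, $y_i=\sin\alpha_i$ with $\alpha_i\in[0,\pi/2]$. Put

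$$a_1=\mathbf C(\mathbf e,\mathbf v,\mathbf w),\quad a_2=\mathbf C(\mathbf u,\mathbf e,\mathbf w),\quad a_3=\mathbf C(\mathbf u,\mathbf v,\mathbf e),\quad d=\mathbf C(\mathbf u,\mathbf v,\mathbf w)$$

With the non-negative weights $\omega_1=x_1y_2y_3$, $\omega_2=y_1x_2y_3$ and $\omega_3=y_1y_2x_3$, we have $\tau=|f|$, where

$$f=x_1x_2x_3+a_1\omega_1+a_2\omega_2+a_3\omega_3+d\,y_1y_2y_3\tag{3}$$

Both $f$ and $-f$ will have to be bounded.

Formula (3) gives the value of the trilinear form for arbitrary real angles. At $\alpha_i=\varepsilon\xi_i$ it equals $1-\frac12\varepsilon^2H(\xi)+O(\varepsilon^3)$, with $H$ as below. A local solution of (1) therefore satisfies, for every choice of $\mathbf u,\mathbf v,\mathbf w$,

$$H(\xi):=\xi_1^2+\xi_2^2+\xi_3^2-2(a_1\xi_2\xi_3+a_2\xi_1\xi_3+a_3\xi_1\xi_2)\ge0\qquad(\xi\in\mathbb R^3)\tag{4}$$

Inserting $(0,1,\pm1)$, its permutations and $(1,1,1)$ gives $|a_i|\le1$ and $a_1+a_2+a_3\le3/2$.

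The *trailing block* of $\mathbf C$ is the subarray $\mathbf D=(c_{ijk})_{i,j,k\ge2}$. Our extremal examples are obtained by putting a border around a prescribed trailing block. Regard $\mathbf D$ as an array of full order, filled up with zeros, and let $\delta=\tau(\mathbf D)$. Choose unit vectors $\mathbf u,\mathbf v,\mathbf w$ orthogonal to $\mathbf e$ with $\mathbf D(\mathbf u,\mathbf v,\mathbf w)=\delta$. For $\sigma>0$ and real $\rho$ define, using outer products,

$$\mathbf B=\sigma\big[\mathbf e\otimes\mathbf e\otimes\mathbf e+\rho(\mathbf e\otimes\mathbf v\otimes\mathbf w+\mathbf u\otimes\mathbf e\otimes\mathbf w+\mathbf u\otimes\mathbf v\otimes\mathbf e)\big]+\mathbf D\tag{5}$$

Evaluation at $(x\mathbf e+y\mathbf u,\,x\mathbf e+y\mathbf v,\,x\mathbf e+y\mathbf w)$ shows that

$$\tau(\mathbf B)\ge\sigma(x^3+3\rho xy^2)+\delta y^3\qquad(x^2+y^2=1)\tag{6}$$

We write $\mathbf B_{\rho,\delta}$ for the special case whose only non-zero entries are $b_{111}=1$, $b_{122}=b_{212}=b_{221}=\rho$ and $b_{222}=\delta$.

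**Lemma 1**

(i) If $-1<\rho<1/2$, then $(\mathbf e,\mathbf e,\mathbf e)$ is a strict local solution of (1) for the array (5).

(ii) If in addition $\delta<1$, then $\mathbf B_{\rho,\delta}$ is a local maximum and a summit.

(iii) For any $\rho,\delta$ with $\rho^2+\delta^2\le1$, the core $\mathbf B_{\rho,\delta}$ is terminal.

*Proof*

(i) Condition (2) holds. For a tangent direction $(\mathbf u',\mathbf v',\mathbf w')$, put $\xi=(\mathbf u^{\mathrm T}\mathbf u',\mathbf v^{\mathrm T}\mathbf v',\mathbf w^{\mathrm T}\mathbf w')$. The second derivative of the trilinear form along the spheres is $-\sigma$ times

$$\|\mathbf u'\|^2+\|\mathbf v'\|^2+\|\mathbf w'\|^2-2\rho(\xi_1\xi_2+\xi_1\xi_3+\xi_2\xi_3)$$

This is positive definite, because $-\|\xi\|^2\le2(\xi_1\xi_2+\xi_1\xi_3+\xi_2\xi_3)\le2\|\xi\|^2$.

(ii) Let $Z$ be the compact set of triples of orthogonal matrices with first columns $\pm\mathbf e$. On $Z$ we have $\tilde c_{111}^2=1$, and all other entries have modulus at most $\max\{|\rho|,\delta\}<1$. Hence $\lambda^*=\tilde c_{111}^2$ in a small neighbourhood of $Z$. By (i), this is less than one at the points of that neighbourhood outside $Z$. A path cannot leave $Z$ without meeting such points.

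(iii) After a free transformation, the fibres in the first mode have the lengths of the vectors $\mathbf B(\cdot,\mathbf e,\mathbf e)$, $\mathbf B(\cdot,\mathbf e,\mathbf w')$, $\mathbf B(\cdot,\mathbf v',\mathbf e)$ and $\mathbf B(\cdot,\mathbf v',\mathbf w')$, with unit vectors $\mathbf v',\mathbf w'$ orthogonal to $\mathbf e$. These lengths are at most $1$, $|\rho|$, $|\rho|$ and $\sqrt{\rho^2+\delta^2}$ respectively. The other modes are treated alike. ■

We shall also use Banach's theorem [9]: for a symmetric real trilinear form $T$ on a Euclidean space, the maximum of $|T(\mathbf p,\mathbf q,\mathbf r)|$ over unit vectors equals that of $T(\mathbf p,\mathbf p,\mathbf p)$.

## 4. GLOBAL BOUNDS FROM LOCAL SOLUTIONS OF ONE-COMPONENT PARAFAC

### 4.1. A sharp inequality

For $\sigma,\delta\ge0$ define

$$\Phi(\sigma,\delta)=\max_{0\le\theta\le\pi}\,(\delta\sin^3\theta-\sigma\cos3\theta)\tag{7}$$

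This function is continuous, positively homogeneous, non-decreasing in $\delta$ and at most $\sigma+\delta$.

**Lemma 2**

For all $\alpha,\beta,\gamma\in[0,\pi]$,

$$\delta\sin\alpha\sin\beta\sin\gamma-\sigma\cos(\alpha+\beta+\gamma)\le\Phi(\sigma,\delta)\tag{8}$$

If $\sigma>0$ and $z=(\delta+\sqrt{\delta^2+12\sigma^2})/(2\sigma)$, then

$$\Phi(\sigma,\delta)^2=\sigma^2\,\frac{(z^2-1)^2}{z^2+1}=\delta^2+\sigma^2\Big(3+\frac4{z^2+1}-\frac9{z^2}\Big)\tag{9}$$

Moreover, $\sigma^2+\delta^2\le\Phi(\sigma,\delta)^2\le3\sigma^2+\delta^2$.

*Proof*

Since $\log\sin$ is concave, replacing the three angles by their mean does not decrease the product of the sines. This gives (8).

For (9), let $\sigma=1$. The derivative of the function in (7) is

$$3\sin\theta\,(\delta\sin\theta\cos\theta+3\cos^2\theta-\sin^2\theta)$$

Thus the function increases up to $\theta_1=\arctan z\ge\pi/3$, then decreases, and finally increases to the value one at $\pi$. Its value at $\pi/3$ is at least one, so the maximum is attained at $\theta_1$. Using $\delta z=z^2-3$, we find

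$$\Phi=\frac{\delta z^3+3z^2-1}{(1+z^2)^{3/2}}=\frac{z^2-1}{\sqrt{z^2+1}}$$

Subtracting $\delta^2=(z-3/z)^2$ from the square yields the second expression in (9), and with it the upper estimate. The lower estimate follows from (8) with $\alpha=\beta=\pi/2$. ■

**Theorem 1**

Let a local solution of (1) have the value $\sigma^2$, with $\sigma>0$. Let $\delta$ be the maximum of $|\mathbf C(\mathbf u,\mathbf v,\mathbf w)|$ over unit vectors orthogonal to its respective components. Then

$$\tau(\mathbf C)\le\Phi(\sigma,\delta)$$

For every order and all $\sigma>0$ and $\delta\ge0$, the right-hand side is the supremum of the possible values of $\tau$.

*Proof*

Transform and scale so that the local solution is $(\mathbf e,\mathbf e,\mathbf e)$ and $c_{111}=\sigma=1$. We use only (2), (4) and $|d|\le\delta$. Since $|a_i|\le1$,

$$-f\le-x_1x_2x_3+\omega_1+\omega_2+\omega_3+\delta y_1y_2y_3=-\cos(\alpha_1+\alpha_2+\alpha_3)+\delta y_1y_2y_3$$

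and this is at most $\Phi(1,\delta)$ by (8).

To bound $f$ as a function of the angles, we may assume by continuity that all $x_i>0$. Put $t_i=y_i/x_i$ and

$$h=a_1t_2t_3+a_2t_1t_3+a_3t_1t_2,\qquad S=\sum_i t_i^2,\qquad E=\sum_{i<j}t_i^2t_j^2$$

Then

$$f\le\frac{1+h+\delta\,t_1t_2t_3}{\sqrt{1+S+E+(t_1t_2t_3)^2}}\tag{10}$$

and $S-2h=H(t)\ge0$. By symmetry we may suppose that $t_3$ is the largest of the $t_i$.

First let $t_3\le t_1+t_2$. Heron's identity gives

$$4E-S^2=(t_1+t_2+t_3)(-t_1+t_2+t_3)(t_1-t_2+t_3)(t_1+t_2-t_3)\ge0$$

Therefore $1+h\le1+S/2\le\sqrt{1+S+E}$. Applying the Cauchy–Schwarz inequality in (10), we obtain $f\le\sqrt{1+\delta^2}\le\Phi(1,\delta)$.

Now let $t_3>t_1+t_2$. By (4), $\sqrt H$ is a seminorm, and it equals one on the three co-ordinate vectors. The triangle inequality yields $H(t)\ge(t_3-t_1-t_2)^2$, that is, $h\le t_2t_3+t_1t_3-t_1t_2$. Consequently,

$$f\le x_1x_2x_3+\omega_1+\omega_2-\omega_3+\delta y_1y_2y_3=\cos(\alpha_1+\alpha_2-\alpha_3)+\delta y_1y_2y_3$$

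Inequality (8), applied to $\alpha_1$, $\alpha_2$ and $\pi-\alpha_3$, bounds this by $\Phi(1,\delta)$.

For sharpness, take the array (5) with $\rho$ slightly larger than $-1$. Lemma 1(i) applies, and (6) with $x=-\cos\theta$ and $y=\sin\theta$ gives

$$\tau(\mathbf B)\ge\Phi(\sigma,\delta)-3\sigma(1+\rho)\tag{11}$$

It remains to let $\rho\downarrow-1$. ■

In particular, $\tau\le\sigma+\delta$. Every local solution thus becomes a global one when the trailing block is replaced by zeros.

### 4.2. Successive local solutions

The number $\delta$ is itself a global optimum, but it can be eliminated by iteration. Find a local solution, move it to position (1,1,1), and repeat this within the trailing block. With global solutions at each stage, this is the construction of Reference [5].

**Corollary 1**

Let $n=\min s_i$ and $\sigma_l=|c_{lll}|$. Suppose that for each $l\le n$ the block $(c_{ijk})_{i,j,k\ge l}$ has a local solution of (1) at its first unit vectors. Then

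$$\tau(\mathbf C)\le\Phi\big(\sigma_1,\Phi(\sigma_2,\ldots,\Phi(\sigma_{n-1},\sigma_n)\ldots)\big)\le\Big(3\sum_{l=1}^n c_{lll}^2\Big)^{1/2}\tag{12}$$

The first bound is best possible for all prescribed positive $\sigma_l$. The factor 3 is the smallest one valid for all $n$.

*Proof*

The last block is a matrix, for which local solutions are global, so its spectral norm is $\sigma_n$. A block with $\sigma_l=0$ is zero, since its trilinear form vanishes on an open set. Theorem 1 and Lemma 2 now give (12) by backward induction. Repeated use of (5) and (11) shows that the first bound is best possible.

If all $\sigma_l=1$, that bound is $K_n$, where $K_1=1$ and $K_{n+1}=\Phi(1,K_n)$. Lemma 2 gives $K_n^2\ge n$. Then (9) shows that $K_{n+1}^2-K_n^2\to3$, whence $K_n^2/n\to3$. ■

The body diagonal produced by local solutions alone therefore carries at least one third of the variance of the globally best component. The weaker of the two bounds in (12) can also be deduced from the partition inequality [7,8], since each of the three slices through a local solution has spectral norm $\sigma$. What Corollary 1 adds is the exact bound and the optimality of the factor 3.

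### 4.3. Complex arrays

For complex arrays, maximize $|\mathbf C(\mathbf p,\mathbf q,\mathbf r)|^2$ over complex unit vectors and define $\tau,\sigma,\delta$ accordingly. The answer is then simpler.

**Theorem 2**

Every local solution of the complex problem satisfies $\tau^2\le\sigma^2+\delta^2$. This is best possible for all $\sigma>0$ and $\delta\ge0$.

*Proof*

Let $\sigma=1$. The reduction of Section 3 applies, with phases in place of signs, and (4) holds with the real parts of the $a_i$. Multiplying $\mathbf u,\mathbf v,\mathbf w$ by suitable phases makes all three $a_i$ non-negative. Hence (4) holds with $|a_i|$ in place of $a_i$, and its determinant gives Tamaryan's inequality [6]

$$|a_1|^2+|a_2|^2+|a_3|^2+2|a_1a_2a_3|\le1$$

Form $h$ with the $|a_i|$. Then (10) bounds $|f|$. We have $2h\le S$ as before, and $h^2\le E$ by the Cauchy–Schwarz inequality. Thus $1+h\le\sqrt{1+S+E}$, and $|f|\le\sqrt{1+\delta^2}$ follows.

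For sharpness, let the only non-zero entries be $c_{111}=1$, $c_{122}=\rho\in(0,1)$ and $c_{222}=\delta$. The second-order form $\|\mathbf u'\|^2+\|\mathbf v'\|^2+\|\mathbf w'\|^2-2\rho\,\mathrm{Re}(v'_2w'_2)$ is positive definite, so the first unit vectors form a local solution. One fibre has squared length $\rho^2+\delta^2$, which is a lower bound for $\tau^2$. Let $\rho\uparrow1$. ■

By the same induction, the factor 3 in (12) becomes 1 in the complex case. From now on all arrays are real again.

## 5. WORST-CASE EFFICIENCY OF THE LEADING-ENTRY CRITERION

In the proofs of this section, $c_{111}=1$ is the leading entry. Hence $\eta=\tau^{-2}$.

### 5.1. Local maxima and summits

**Theorem 3**

Let $m=(s_1-1)(s_2-1)(s_3-1)$. Every local maximum has $\eta\ge\Phi(1,\sqrt m)^{-2}$, and every summit has

$$\eta\ge\Phi(1,1)^{-2}=(53-13\sqrt{13})/18$$

Both bounds are best possible for every order.

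*Proof*

The trailing block has $m$ entries of modulus at most one, so $\delta\le\sqrt m$. Theorem 1 gives the first bound.

For its sharpness, use (5) with $\sigma=1$, $\rho=-\nu$ and all entries of the trailing block equal to $\nu\in(0,1)$. Then $\delta=\nu\sqrt m$, and every entry except the first has modulus at most $\nu$. Hence $\lambda^*=\tilde c_{111}^2$ near the identities, and the core is a local maximum by Lemma 1(i). Now let $\nu\uparrow1$ in (11).

Next consider a summit. If (2) or (4) failed, then rotations in the planes spanned by $\mathbf e$ and suitable $\mathbf u,\mathbf v,\mathbf w$ would give $\lambda^*\ge\tilde c_{111}^2>1$ for all small positive values of the path parameter. So both conditions hold.

Let $\mathbf u,\mathbf v,\mathbf w$ attain $\delta$. A continuous path of free transformations carries the second columns to $\pm\mathbf u,\pm\mathbf v,\pm\mathbf w$. Along it $\lambda^*\ge1$, and at its end $\lambda^*\ge\delta^2$. Therefore $\delta\le1$, and the proof of Theorem 1 gives $\tau\le\Phi(1,1)$. The value follows from (9) with $z=(1+\sqrt{13})/2$. The summits $\mathbf B_{-\nu,\nu}$ of Lemma 1(ii) approach it as $\nu\uparrow1$. ■

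A local maximum of a large core may thus be very poor. However, if its efficiency is at most one third, it lies on a plateau from which a higher value can be reached without any descent.

### 5.2. Terminal cores

A terminal core satisfies (2), because the three fibres through $c_{111}$ have length at most one. Choose $\mathbf u,\mathbf v,\mathbf w$ as the second columns of a free transformation. Then each $a_i$ shares a fibre with $d$, so that

$$|a_i|\le\kappa:=\sqrt{1-d^2}\qquad(i=1,2,3)\tag{13}$$

For $x\ge0$ and $x^2+y^2=1$, the Cauchy–Schwarz inequality gives

$$3\kappa xy^2+|d|y^3\le y^2\sqrt{9x^2+y^2}=(1-x^2)\sqrt{1+8x^2}\tag{14}$$

A terminal core may be a saddle point, as in Section 4.3 of Reference [1]. The next result includes this case.

**Theorem 4**

Every terminal core has $\eta\ge\eta_0:=7168/(13089+193\sqrt{193})$. Equality occurs for every order.

*Proof*

By (3) and (13),

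$$|f|\le x_1x_2x_3+\kappa(\omega_1+\omega_2+\omega_3)+|d|\,y_1y_2y_3$$

The right-hand side is a symmetric trilinear form in the vectors $(x_i,y_i)$, with non-negative coefficients. Banach's theorem and (14) show that $\tau$ is at most the maximum on $[0,1]$ of

$$\psi(x)=x^3+(1-x^2)g,\qquad g=\sqrt{1+8x^2}$$

Here $\psi(0)=\psi(1)=1$ and $\psi'(x)=3x(xg+2-8x^2)/g$. An interior zero of $\psi'$ must satisfy $x^2\ge1/4$ and $56x^4-33x^2+4=0$. The only one is given by $x^2=(33+\sqrt{193})/112$. There

$$\psi(x)^2=\frac{(47x^2-12)^2}{64x^2}=\frac{13089+193\sqrt{193}}{7168}$$

which proves the bound.

With this $x$, put $y=\sqrt{1-x^2}$, $\rho=3x/g$ and $\delta=y/g$. Then $\rho^2+\delta^2=1$, so $\mathbf B_{\rho,\delta}$ is terminal. By (6), its spectral norm is at least $\psi(x)$. ■

### 5.3. Terminal local maxima

We now combine the fibre condition (13) with the second-order condition (4).

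**Theorem 5**

Every terminal local maximum has $\eta\ge16/25$. The constant is best possible for every order.

*Proof*

We have to show that $|f|\le5/4$, and we start with $f$. By symmetry, let $\omega_3$ be the smallest of the three weights. Then (13) gives

$$\sum_i a_i\omega_i=a_1(\omega_1-\omega_3)+a_2(\omega_2-\omega_3)+\omega_3\sum_i a_i\le\kappa\omega_1+\kappa\omega_2+\Big(\sum_i a_i-2\kappa\Big)\omega_3$$

By (13) and (4), the last bracket is at most $\min\{\kappa,\frac32-2\kappa\}$. This minimum is at most $\ell:=\frac34-\kappa^2$, because for $0\le\kappa\le1$ one of the differences

$$\ell-\kappa=(\tfrac12-\kappa)(\tfrac32+\kappa),\qquad \ell-(\tfrac32-2\kappa)=(\kappa-\tfrac12)(\tfrac32-\kappa)$$

is non-negative. It follows that

$$f\le(x_1,y_1)\,\mathbf M\,(x_2,y_2)^{\mathrm T},\qquad \mathbf M=\begin{pmatrix}x_3&\kappa y_3\\ \kappa y_3&\ell x_3+|d|y_3\end{pmatrix}$$

Since $\ell=d^2-\frac14$, the diagonal entries satisfy

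$$|x_3|\le\tfrac14+x_3^2=\tfrac54-y_3^2,\qquad \big|\ell x_3+|d|y_3\big|\le\sqrt{\ell^2+d^2}=d^2+\tfrac14=\tfrac54-\kappa^2$$

Thus the matrices $\frac54\mathbf I\pm\mathbf M$ have diagonal entries at least $y_3^2$ and $\kappa^2$, and off-diagonal entries $\pm\kappa y_3$. Both are positive semidefinite. The spectral norm of $\mathbf M$ is therefore at most $5/4$, and so is $f$.

For the other sign, (13) gives

$$-f\le-x_1x_2x_3+\kappa(\omega_1+\omega_2+\omega_3)+|d|\,y_1y_2y_3$$

By Banach's theorem it suffices to bound $-x^3+3\kappa xy^2+|d|y^3$ on the unit circle. For $x\le0$ this is at most $|x|^3+|y|^3\le1$. For $x\ge0$ we use (14) and the inequality $\sqrt t\le t/3+3/4$ to obtain the bound

$$-x^3+(1-x^2)\big(\tfrac{13}{12}+\tfrac83x^2\big)=\tfrac54-\tfrac1{12}\big[(32x^4-11x^2+1)+(12x^3-8x^2+1)\big]$$

The first polynomial in the square brackets is positive, having negative discriminant as a quadratic in $x^2$. The second is non-negative, since $6x^3+6x^3+1\ge3\sqrt[3]{36}\,x^2\ge8x^2$. Hence $-f\le5/4$.

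For sharpness, let $\delta=\sqrt3/2$ and $0<\rho<1/2$. By Lemma 1, $\mathbf B_{\rho,\delta}$ is a terminal local maximum, and also a summit. Inequality (6) with $x=1/2$ and $y=\sqrt3/2$ gives

$$\tau\ge\tfrac{11}{16}+\tfrac98\rho$$

which tends to $5/4$ as $\rho\uparrow1/2$. ■

As an illustration, consider

$$\mathbf C=\left(\begin{array}{cc|cc}c_{111}&c_{112}&c_{211}&c_{212}\\c_{121}&c_{122}&c_{221}&c_{222}\end{array}\right)=\left(\begin{array}{cc|cc}21&0&0&10\\0&10&10&18\end{array}\right)$$

Since $10/21<1/2$ and $10^2+18^2<21^2$, this is a terminal local maximum with $\lambda=441$. Henrion's algorithm stops here, and no small rotation improves the criterion. A rotation by $60^\circ$ in all three modes nevertheless produces the entry $(111+54\sqrt3)/8$, whose square exceeds 653. The efficiency is thus below 0.68.

### 5.4. Reaching the bounds by random choice of the free columns

For cores larger than (2,2,2), a single unsuccessful cycle does not show that the core is terminal, because only one choice of free columns has been tried. We therefore modify the algorithm by redrawing these columns and selecting the mode at random. One round consists of the following operations.

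1. Move a leading entry, say the first in lexicographic order, to position (1,1,1).
2. Apply a uniformly distributed free transformation.
3. Choose one of the three modes with equal probabilities and carry out Henrion's step in it.

In the *perturbed* version, operation 3 has a fourth, equally probable alternative. A triple of matrices is drawn uniformly from a fixed open neighbourhood $U$ of the identities, and it is applied if it increases $\lambda$. All draws are independent.

**Theorem 6**

For every non-zero starting core, the limit of the efficiency is at least $\eta_0$ with probability one. In the perturbed version it is at least $16/25$ with probability one, however small $U$ is. The first constant cannot be increased, and the second cannot be replaced by a larger one valid for all $U$.

*Proof*

Let $\Omega$ be the compact set of cores on the orbit which have a leading entry at (1,1,1). For $\mathbf C\in\Omega$, let $G(\mathbf C)$ be the expected increase of $\lambda$ in operations 2 and 3. For each alternative, the increase is non-negative and depends continuously on $\mathbf C$ and the drawn matrices. Hence $G$ is continuous.

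If $G(\mathbf C)=0$, then the increase vanishes for all possible draws, since the distributions have full support. So $\mathbf C$ is terminal. In the perturbed version it is also a local maximum.

Let $\mathbf C_n$ be the core after operation 1 of round $n$. The total increase of $\lambda$ is at most $\tau^2$, so $\sum_n G(\mathbf C_n)$ has finite expectation. With probability one, therefore, $G(\mathbf C_n)\to0$, and every accumulation point of the sequence is a zero of $G$. Its efficiency is the limit of the non-decreasing sequence $\eta(\mathbf C_n)$. Theorems 4 and 5 give the two bounds.

For sharpness, start at a core $\mathbf B_{\rho,\delta}$ with $\rho^2+\delta^2<1$. After any free transformation, the unique longest fibre in each mode is the one through the leading entry. Up to permutations, the steps therefore remain in the set $Z$ from the proof of Lemma 1. If also $-1<\rho<1/2$ and $U$ is small, that proof shows that no perturbation is accepted. Such cores come arbitrarily close to the extremal values in Theorems 4 and 5 respectively. ■

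Theorem 6 concerns the level at which the algorithm can remain caught. It does not bound the number of rounds, and we make no corresponding claim for the cyclic algorithm with a fixed rule for the free columns.

### 5.5. Arrays with more than three modes

Theorem 1 has no analogue for four modes. If the only non-zero entries are $c_{1111}=\sigma>0$ and $c_{1222}=1$, then the first unit vectors form a local solution, since the second entry contributes only terms of third order. The trailing block vanishes, yet $\tau\ge1$ however small $\sigma$ is.

Terminal $N$-way cores do retain a guarantee independent of their size, namely $\eta\ge2^{1-N}$. Indeed, after a free transformation a global solution involves only the first two indices of each mode. The corresponding subarray consists of $2^{N-1}$ fibres of squared length at most $\lambda$, so $\tau^2\le2^{N-1}\lambda$.

This bound is asymptotically exact, even for terminal local maxima. Take the core of order $(2,\ldots,2)$ with first entry one, with zeros where one or two indices equal 2, and with $1/\sqrt2$ elsewhere. It is a terminal local maximum, and the component vectors $(1,1)^{\mathrm T}/\sqrt2$ give $\tau^2\ge(1-o(1))\,2^{N-1}$ as $N\to\infty$. We have not determined the exact constants for fixed $N\ge4$.

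## REFERENCES

1. Henrion R. On global, local and stationary solutions in three-way data analysis. *J. Chemometrics* 2000; **14**: 261.
2. Hillar CJ, Lim L-H. Most tensor problems are NP-hard. *J. ACM* 2013; **60**: article 45.
3. So AM-C. Deterministic approximation algorithms for sphere constrained homogeneous polynomial optimization problems. *Math. Program.* 2011; **129**: 357.
4. Friedland S, Mehrmann V, Pajarola R, Suter SK. On best rank one approximation of tensors. *Numer. Linear Algebra Appl.* 2013; **20**: 942.
5. Carteret HA, Higuchi A, Sudbery A. Multipartite generalisation of the Schmidt decomposition. *J. Math. Phys.* 2000; **41**: 7932.
6. Tamaryan L. Nonstrict inequality for Schmidt coefficients of three-qubit states. arXiv:1309.0399, 2013.
7. Li Z. Bounds on the spectral norm and the nuclear norm of a tensor based on tensor partitions. *SIAM J. Matrix Anal. Appl.* 2016; **37**: 1440.
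8. Chen B, Li Z. On the tensor spectral *p*-norm and its dual norm via partitions. *Comput. Optim. Appl.* 2020; **75**: 609.
9. Banach S. Über homogene Polynome in $(L^2)$. *Studia Math.* 1938; **7**: 36.
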